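\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\s}{\mathbf S}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\mini}{minimize}

\title{A short convergence proof for Soft-Impute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the Soft-Impute algorithm of
Mazumder, Hastie and Tibshirani converges to a solution of the nuclear norm
regularized matrix completion problem. The proof names the limit in advance:
it is a minimizer of the objective over the closure of the set of iterates.
One standard inequality, obtained here by expanding a square, then shows both
that the iterates converge to this point and that it is optimal. No descent
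property, boundedness argument, summation or subsequence is needed.
\end{abstract}

\section{Introduction}
In matrix completion one sees the entries of a real matrix $X_{m\times n}$ on a
set of positions $\Omega$, and wishes to predict the others. A common way to
favor predictions of low rank is to fix $\lambda\ge0$ and solve
\begin{equation}
\mini_Z\quad f_\lambda(Z)=\half\sum_{(i,j)\in\Omega}(Z_{ij}-X_{ij})^2
+\lambda\|Z\|_*,
\label{crit}
\end{equation}
where the nuclear norm $\|Z\|_*$ adds up the singular values of $Z$. Mazumder,
Hastie and Tibshirani \cite{MHT09} introduced \textbf{Soft-Impute} for this
problem, and their Theorem~1 states that its iterates converge to a solution.

Convergence of the objective values would not be enough, because (\ref{crit})
can have many solutions. Nor is it enough that the iterates are bounded and
their steps shrink, which is what the final step in \cite{MHT09} relies on:
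the sequence $e^{i\sqrt k}$ has both properties. The journal version
\cite{MHT10} gives a fuller argument. It shows that the steps tend to zero,
uses subgradients to show that limit points are optimal, and concludes from
the nonexpansiveness of singular value thresholding.

The simplest earlier proofs that we know treat \textbf{Soft-Impute} as a
proximal gradient method \cite{CW05}. They rest on the fact that the iterates
$Z^k$ satisfy
\begin{equation}
f_\lambda(Z^{k+1})+\half\|Z-Z^{k+1}\|_F^2\;\le\;
f_\lambda(Z)+\half\|Z-Z^k\|_F^2\qquad\mbox{for all $Z$};
\label{three}
\end{equation}
see \cite[Lemma~2.3]{BT09} and \cite[Lemma~3.5]{BD20}. One applies
(\ref{three}) at a solution to control the iterates and their values, extracts
a limit point, shows that it is a solution, and applies (\ref{three}) again
there. This is the pattern in \cite[Section~10.4]{Beck17} and in the recent
expositions \cite{Com25,Hab26}. Csisz\'ar and Tusn\'ady \cite{CT84} had earlier
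used an inequality of this kind at a limit point, for alternating minimization.
B\"ohm and Daniilidis \cite{BD20} apply (\ref{three}) at the iterates
themselves, and then appeal to the finite length of bounded self-contracted
sequences \cite{DDDL15}. It is also a known device to compare the iterates with
any point whose value lies below all of theirs \cite{BGIS95,BC14}.

In this paper we apply (\ref{three}) at \emph{a minimizer of $f_\lambda$ over
the closure of the set of iterates}. The distances to this point cannot
increase, and their infimum is zero by construction. So convergence is
immediate, and optimality follows by letting $k\to\infty$. Our contribution is
this choice of point, which we have not seen used before; inequality
(\ref{three}) and Lemma~\ref{lem:square} below are known.
Section~\ref{sec:main} contains the whole proof. It assumes only the singular
value decomposition (SVD), the continuity of norms and the extreme value
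theorem. Section~\ref{sec:compare} compares it step by step with the earlier
arguments.

\section{Algorithm and Convergence analysis}\label{sec:main}

\subsection{Notation}
We write $\langle A,B\rangle=\mathrm{tr}(A'B)$,
$\|A\|_F^2=\langle A,A\rangle$ and $t_+=\max(t,0)$. As in \cite{CCS10,MHT09},
the map $P_\Omega$ sets to zero the entries outside $\Omega$, and
$P_\Omega^\perp$ sets to zero those inside. The data $X$, the set $\Omega$ and
the parameter $\lambda\ge0$ are arbitrary and stay fixed.

\subsection{Nuclear norm regularization}
For a matrix with SVD $W=\sum_i d_iu_iv_i'$, put
$\s_\lambda(W)=\sum_i(d_i-\lambda)_+u_iv_i'$. Cai, Cand\`es and Shen
\cite{CCS10} showed that this operator solves the fully observed problem. Their
calculation, written as the expansion of a square, gives the following.

\begin{lem}\label{lem:square}
Let $q(Z)=\half\|W-Z\|_F^2+\lambda\|Z\|_*$ and $S=\s_\lambda(W)$. Then
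\[
q(S)+\half\|Z-S\|_F^2\le q(Z)\qquad\mbox{for all $Z$}.
\]
In particular, $S$ is the unique minimizer of $q$.
\end{lem}
\begin{proof}
The residual $R=W-S=\sum_i\min(d_i,\lambda)u_iv_i'$ satisfies
$\langle R,S\rangle=\sum_i\min(d_i,\lambda)(d_i-\lambda)_+=\lambda\|S\|_*$.
Expanding $\|W-Z\|_F^2=\|R-(Z-S)\|_F^2$ therefore gives
\[
q(Z)=q(S)+\half\|Z-S\|_F^2+\bigl(\lambda\|Z\|_*-\langle R,Z\rangle\bigr).
\]
The last term is nonnegative. Indeed, $R$ has operator norm at most $\lambda$,
so an SVD $Z=\sum_j\sigma_ja_jb_j'$ yields
$\langle R,Z\rangle=\sum_j\sigma_j\,a_j'Rb_j\le\lambda\|Z\|_*$.
\end{proof}

\subsection{Algorithm}
The surrogate function of \cite{MHT09} is
\begin{equation}
Q_\lambda(Z|\tilde Z)
=\half\|P_\Omega(X)+P_\Omega^\perp(\tilde Z)-Z\|_F^2+\lambda\|Z\|_*
=f_\lambda(Z)+\half\|P_\Omega^\perp(Z-\tilde Z)\|_F^2,
\label{surr}
\end{equation}
where the second form separates the observed entries from the missing ones.
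Algorithm~\ref{algo} minimizes it repeatedly. The two expressions for the
update agree by Lemma~\ref{lem:square}. The theorem in \cite{MHT09} takes
$Z^0=0$; we allow any $Z^0$, which also covers warm starts.

\begin{algorithm}[H]
\caption{\textbf{Soft-Impute} \cite{MHT09}, for one value of $\lambda$}
\label{algo}
\begin{enumerate}
\item Choose a starting matrix $Z^0$.
\item For $k=0,1,2,\ldots$ set
$\displaystyle Z^{k+1}=\argmin_Z Q_\lambda(Z|Z^k)
=\s_\lambda\bigl(P_\Omega(X)+P_\Omega^\perp(Z^k)\bigr)$.
\end{enumerate}
\end{algorithm}

\subsection{Convergence analysis}

\begin{thm}\label{thm:main}
For every $\lambda\ge0$ and every $Z^0$, the sequence $Z^k$ of
Algorithm~\ref{algo} converges to a matrix $Z^\infty$ that solves
(\ref{crit}).
\end{thm}
\begin{proof}
If $\lambda=0$, then $Z^k=P_\Omega(X)+P_\Omega^\perp(Z^0)$ and $f_0(Z^k)=0$ for
all $k\ge1$, and we are done. Let $\lambda>0$. Using (\ref{surr}),
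Lemma~\ref{lem:square} and (\ref{surr}) in turn, we obtain (\ref{three}):
\begin{align*}
f_\lambda(Z^{k+1})+\half\|Z-Z^{k+1}\|_F^2
&\le Q_\lambda(Z^{k+1}|Z^k)+\half\|Z-Z^{k+1}\|_F^2\\
&\le Q_\lambda(Z|Z^k)\;\le\;f_\lambda(Z)+\half\|Z-Z^k\|_F^2.
\end{align*}
Since $f_\lambda$ is continuous and $f_\lambda(Z)\ge\lambda\|Z\|_F$, it attains
a minimum on every nonempty closed set. Let $Z^\infty$ minimize it over the
closure $K$ of $\{Z^0,Z^1,\ldots\}$. Then
$f_\lambda(Z^\infty)\le f_\lambda(Z^{k+1})$, so for all $Z$ and all $k\ge0$,
\begin{equation}
f_\lambda(Z^\infty)-f_\lambda(Z)\;\le\;
\half\|Z-Z^k\|_F^2-\half\|Z-Z^{k+1}\|_F^2.
\label{key}
\end{equation}
For $Z=Z^\infty$, this says that $\|Z^\infty-Z^k\|_F$ is nonincreasing. Its
infimum is $0$ because $Z^\infty\in K$, so $Z^k\to Z^\infty$. Hence for every
$Z$ the right side of (\ref{key}) tends to $0$, and
$f_\lambda(Z^\infty)\le f_\lambda(Z)$.
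\end{proof}

\section{From a global minimizer to a minimizer on the orbit}
\label{sec:compare}
The proofs in \cite{Beck17,Com25,Hab26} are written for general objectives and
step sizes. For a fair comparison we specialize them to (\ref{crit}) with
$\lambda>0$ and grant them inequality (\ref{three}). These steps remain:
\begin{enumerate}
\item[(a)] By compactness, choose a minimizer $Z^*$ of $f_\lambda$ over all
matrices.
\item[(b)] By (\ref{three}), $\|Z^*-Z^k\|_F$ is nonincreasing.
\item[(c)] Sum (\ref{three}) over $k$ to get
$f_\lambda(Z^k)\to f_\lambda(Z^*)$.
\item[(d)] The iterates are bounded by (b). By compactness again, extract a
convergent subsequence.
\item[(e)] By (c) and continuity, its limit is a minimizer.
\item[(f)] Repeat (b) at this new minimizer, so that the whole sequence
converges.
\end{enumerate}
The second pass is needed because $Z^*$ may differ from the limit. Minimizing
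over $K$ in (a) costs nothing more, and it selects the limit itself.
Convergence is then settled at step (b), and steps (c)--(f) are replaced by one
passage to the limit in (\ref{key}).

Alternatively, one can begin as in \cite{BD20} by proving that $f_\lambda(Z^k)$
is nonincreasing. One can then deduce boundedness, extract a limit point, check
that its value lies below every $f_\lambda(Z^k)$, and finish with (\ref{key}).
The four preliminary steps serve only to produce a point of $K$ whose value is
at most that of every iterate. Minimizing over $K$ produces such a point
without using any property of the sequence.

The shortcut depends on the compact sublevel sets of $f_\lambda$. The longer
arguments also cover objectives that merely have a minimizer, and they give a
rate for the objective values along the way. Theorem~\ref{thm:main} requires
neither.

\end{document}
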